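# POLYNOMIAL COMPLEXITY AND QUADRATIC CONVERGENCE WITH ONE NEWTON SYSTEM PER ITERATION FOR STRICTLY COMPLEMENTARY SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infeasible-start algorithm for semidefinite programming that takes one full Newton step per iteration, along a Monteiro–Zhang direction with an arbitrary invertible scaling matrix $P_k$. If the problem has a primal-dual solution with zero gap, the algorithm needs $O(\sqrt n\ln(\varepsilon_0/\varepsilon))$ iterations from a feasible, well-centered start, and $O(n\ln(\varepsilon_0/\varepsilon))$ iterations from a sufficiently large multiple of the identity. The constants do not depend on the scalings. Let $\mu_k$ be the normalized gap and let $K_k$ be the largest condition number of $P_i^TP_i$, $i\le k$. If a strictly complementary solution exists and $\sum_k K_k\mu_k<\infty$, we prove that $\mu_{k+1}=\Theta(K_k\mu_k^2)$. If moreover $K_k$ is bounded, as for the Alizadeh–Haeberly–Overton direction, both the gap and the iterates converge Q-quadratically. Nondegeneracy, strict feasibility and tangential convergence are not assumed. An example shows that Q-superlinear convergence can fail when $K_k=1/\mu_k$. With a second Newton system per iteration, and again under strict complementarity, every choice of scalings yields every Q-order below $4/3$.

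## 1. Introduction

Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and a vector $b\in\mathbb R^m$, we are concerned with the semidefinite program (SDP)

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{1.1}$$

and with its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{1.2}$$

We always assume that the $A_i$ are linearly independent and that the pair has a *solution*, that is, a feasible triple $(X^*,y^*,S^*)$ with $X^*\bullet S^*=0$.

In linear programming, the predictor-corrector method of Mizuno, Todd and Ye [9] has polynomial complexity and reduces the gap quadratically, even on degenerate problems [17]. For SDP, fast local convergence has mostly been derived from some of the following conditions, in which $\mu_k=X^k\bullet S^k/n$:

- **A1** Some solution is strictly complementary: $X^*+S^*\succ0$.
- **A2** The problem is nondegenerate: the optimality system has a nonsingular Jacobian at the solution.
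- **A3** The iterates converge tangentially: $\|(X^k)^{1/2}S^k(X^k)^{1/2}-\mu_kI\|_F/\mu_k\to0$.
- **A4** $X^kS^k/\sqrt{\mu_k}\to0$.

Building on Kojima, Shida and Shindoh [5] and Potra and Sheng [13, 14], Ji, Potra and Sheng [3] analyzed infeasible-start predictor-corrector algorithms for a subclass of the Monteiro–Zhang directions [12, 18]. Their scalings $P$ must make $PXSP^{-1}$ symmetric, and an associated condition number $\kappa$ must be bounded. They obtained the bounds $O(\kappa\sqrt n\ln(\varepsilon_0/\varepsilon))$ and $O(\kappa n\ln(\varepsilon_0/\varepsilon))$ for feasible and for large infeasible starts, respectively, and superlinear convergence under A1 and A4. A quantitative form of A4 gives them Q-orders up to $3/2$.

Several other results are close to ours. Monteiro [11] proved polynomial complexity of feasible algorithms for the whole Monteiro–Zhang family. For a version of his predictor-corrector method, Ji, Potra and Sheng [4] proved quadratic convergence under A1 and A2 when the scalings have bounded condition numbers. This covers the Alizadeh–Haeberly–Overton (AHO) direction [1], where $P=I$. Lu and Monteiro [7], repairing an argument of [6], proved quadratic convergence of an AHO predictor-corrector method under A1 alone, but without a polynomial bound. Luo, Sturm and Zhang [8] obtained a feasible polynomial method that is superlinear under A1 by enforcing A3. Its proved order approaches two only as the number of correctors grows. Each of these superlinear methods uses at least two Newton systems per iteration; see Sim [15] for a recent account. Without A1, Mohammad-Nezhad, Sampourmahani and Terlaky [10] prove superlinear convergence of a feasible higher-order method, given a suitable reparametrization exponent and a uniform regularity condition on the predictor. Their hypotheses and ours are not comparable.

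In this paper we keep the Newton system and the infeasible central path of [3], change the step rule, and prove the following.

1. With one Newton system per iteration and arbitrary invertible scalings $P_k$, the two complexity bounds above hold without the factor $\kappa$ (Theorem 4.2).
2. Let $K_k=\max_{i\le k}\operatorname{cond}(P_i^TP_i)$. If A1 holds and $\sum_kK_k\mu_k<\infty$, the same algorithm satisfies $\mu_{k+1}=\Theta(K_k\mu_k^2)$. In particular, with the AHO direction and under A1 alone, the gap and the iterates converge Q-quadratically, even if the solution is not unique (Theorem 5.7).
3. Under A1, growth $K_k=O(\mu_k^{-\nu})$ with $0\le\nu<1$ therefore gives Q-order $2-\nu$. The threshold $\nu=1$ is sharp (Example 5.8).
4. If a corrector is added to each iteration, then under A1 all scalings, including those of [3], give every Q-order below $4/3$ (Theorem 6.3).

The second statement is the main result. Compared with [4], it removes A2. Compared with [7], it adds polynomial complexity. Compared with both, it halves the number of Newton systems.

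Quadratic convergence with one full Newton step per iteration was established for monotone linear complementarity problems by Gonzaga [2]. The choice between "safe" and "fast" steps follows Wright [16]. Our global analysis adapts [11] and [13], and the fourth statement uses the shrinking neighborhoods of [5, 8]. The new ingredient is a recursion for the off-diagonal blocks of the iterates (Lemma 5.5). A computable lower bound on the centering parameter makes this recursion a contraction, so that A4 becomes a consequence of the algorithm.

**Notation.** $\mathcal S^n$ is the space of symmetric $n\times n$ matrices and $G\bullet H=\operatorname{Tr}(G^TH)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\operatorname{cond}(G)=\|G\|\|G^{-1}\|$. We put $\operatorname{sym}G=(G+G^T)/2$ and $\operatorname{skew}G=(G-G^T)/2$. Both $f\asymp g$ and $f=\Theta(g)$ mean that $f=O(g)$ and $g=O(f)$.

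## 2. The unified direction

Fix a starting point $(X^0,y^0,S^0)$ with $X^0,S^0\succ0$ and put $\tau_0=X^0\bullet S^0/n$. For $\tau\ge0$ write $\psi=\tau/\tau_0$. Let $\mathcal E(\tau)$ be the set of pairs $Z=(X,S)\in\mathcal S^n\times\mathcal S^n$ such that, for some $y$,

$$b_i-A_i\bullet X=\psi(b_i-A_i\bullet X^0)\ \ (1\le i\le m),\qquad C-\sum_iy_iA_i-S=\psi\Big(C-\sum_iy_i^0A_i-S^0\Big).\tag{2.1}$$

The vector $y$ is determined by $S$ and $\tau$, so we usually omit it. Each $\mathcal E(\tau)$ is a translate of

$$\mathcal L=\{(U,V)\in\mathcal S^n\times\mathcal S^n:\ A_i\bullet U=0\text{ for all }i,\ V\in\operatorname{span}(A_1,\dots,A_m)\}.$$

We have $\dim\mathcal L=\dim\mathcal S^n$, $U\bullet V=0$ on $\mathcal L$, and $t\mathcal E(\tau)+(1-t)\mathcal E(0)=\mathcal E(t\tau)$ for $0\le t\le1$.

Set $\beta=1/100$ and $\alpha=7\beta^2$, and define

$$d(Z,\tau)=\|X^{1/2}SX^{1/2}/\tau-I\|_F,\qquad\mathcal N(\gamma,\tau)=\{Z\in\mathcal E(\tau):X,S\succ0,\ d(Z,\tau)\le\gamma\}.$$

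In the rest of this section $Z\in\mathcal N(\beta,\tau)$ and $d=d(Z,\tau)$. Then

$$(1-\beta)\tau X^{-1}\preceq S\preceq(1+\beta)\tau X^{-1},\tag{2.2}$$

and the same holds with $X$ and $S$ interchanged.

We scale a primal matrix $U$, a dual matrix $V$, and a matrix $R$ of product type (such as $UV$ or $XS-\tau I$) by

$$\tilde U=X^{-1/2}UX^{-1/2},\qquad\tilde V=X^{1/2}VX^{1/2}/\tau,\qquad\tilde R=X^{-1/2}RX^{1/2}/\tau .$$

Thus $\widetilde{UV}=\tilde U\tilde V$, $\tilde X=I$, and $\tilde S=I+E$ with $\|E\|_F=d$. For $D=(U,V)$ define the local norms

$$|D|=(\|\tilde U\|_F^2+\|\tilde V\|_F^2)^{1/2},\qquad[R]=\|\tilde R\|_F .$$

For any pair $(X_1,S_1)$ they satisfy

$$[UV]\le\tfrac12|D|^2,\qquad[X_1V+US_1]\le\sqrt2\max\{\|\tilde X_1\|,\|\tilde S_1\|\}\,|D|.\tag{2.3}$$

For an invertible matrix $P$ let $H_P(M)=\operatorname{sym}(PMP^{-1})$. For $\xi\in[0,1]$, the *Newton point* $Z(\xi)=(X(\xi),S(\xi))=Z+(U,V)$ is defined by

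$$Z(\xi)\in\mathcal E(\xi\tau),\qquad H_P(M(\xi))=0,\quad\text{where }M(\xi)=XV+US+XS-\xi\tau I.\tag{2.4}$$

This is the linear system of [3], with no restriction on $P$. The next three lemmas are variants of estimates in [11].

**LEMMA 2.1.** *If $H_P(M)=0$, then $\|\operatorname{sym}\tilde M\|_F\le\|\operatorname{skew}\tilde M\|_F$.*

*Proof.* The matrix $\tilde M$ is similar to a skew-symmetric matrix. Hence $0\ge\operatorname{Tr}(\tilde M^2)=\|\operatorname{sym}\tilde M\|_F^2-\|\operatorname{skew}\tilde M\|_F^2$. □

**LEMMA 2.2.** *If $D=(U,V)\in\mathcal L$ and $H_P(XV+US)=H_P(R)$, then $|D|\le\frac32[R]$. Consequently, (2.4) has a unique solution.*

*Proof.* Put $M=XV+US-R$ and $N=\tilde UE-\tilde R$, so that $\tilde M=\tilde U+\tilde V+N$. Then $\operatorname{skew}\tilde M=\operatorname{skew}N$ and $\tilde U+\tilde V=\operatorname{sym}\tilde M-\operatorname{sym}N$. Since $\tilde U\bullet\tilde V=0$, Lemma 2.1 gives

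$$|D|=\|\tilde U+\tilde V\|_F\le\|\operatorname{skew}N\|_F+\|\operatorname{sym}N\|_F\le\sqrt2\,(\beta|D|+[R]).$$

The bound follows. It shows that $(U,V)\mapsto H_P(XV+US)$ is injective from $\mathcal L$ to $\mathcal S^n$, and hence bijective. □

**LEMMA 2.3.** *The solution of (2.4) has the following properties.*

(a) $X(\xi)S(\xi)-\xi\tau I=M(\xi)+UV$ *and* $[M(\xi)]\le\sqrt2\,d\,\|\tilde U\|$.

(b) *If $\xi>0$ and $X(\xi)\succ0$, then* $d(Z(\xi),\xi\tau)\le[X(\xi)S(\xi)-\xi\tau I]/\xi$.

*Proof.* The identity in (a) is immediate. The bound follows from Lemma 2.1, because $\operatorname{skew}\tilde M(\xi)=\operatorname{skew}(\tilde UE)$. The two sides of (b) are the Frobenius norms of two similar matrices, the first of which is symmetric. So (b) follows from Schur's inequality $\sum_i|\lambda_i(G)|^2\le\|G\|_F^2$. □

## 3. A class of full-step algorithms

Let $Z\in\mathcal N(\beta,\tau)$. We call $Z^a=Z(0)$ the predictor point and $Z^c=Z(1)$ the corrector point. They come from one linear system with two right-hand sides, and

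$$Z(\xi)=(1-\xi)Z^a+\xi Z^c,\qquad M(\xi)=(1-\xi)M(0)+\xi M(1).$$

Define

$$\delta=[X^aS^a],\qquad\xi_s=1-\frac{\beta}{1+|Z^a-Z|},\qquad\xi_\delta=1-\frac{2}{1+\sqrt{1+8\delta/\beta}}.$$

The number $\xi_\delta$ is the root in $[0,1)$ of $(1-\xi)^2\delta=\beta\xi/2$. Therefore

$$\xi_\delta\le2\delta/\beta,\qquad(1-\xi)^2\delta\le\beta\xi/2\quad\text{for }\xi_\delta\le\xi\le1.\tag{3.1}$$

**ALGORITHM 3.1.** *Choose a starting point with $d(Z^0,\tau_0)\le\beta$ and a tolerance $\varepsilon\ge0$. For $k=0,1,\dots$ perform S1–S4, with $Z=Z^k$ and $\tau=\tau_k$.*

**S1** *Stop if $X\bullet S$ and the norms of all the residuals in (2.1) are at most $\varepsilon$.*

**S2** *Choose any invertible $P=P_k$, set $K_k=\max_{i\le k}\operatorname{cond}(P_i^TP_i)$, and compute $Z^a$ and $Z^c$.*

**S3** *Set*

$$\eta=\sqrt{K_k\psi},\qquad\sigma=\frac{\|XS-\tau I\|_F}{\sqrt{\tau\tau_0}},\qquad\xi_f=\max\Big\{\xi_\delta,\ \frac{(\eta+\sigma)^3}{\eta}\Big\}.\tag{3.2}$$

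**S4** *If $\xi_f<\xi_s$ and $Z(\xi_f)\in\mathcal N(\beta,\xi_f\tau)$, set $\xi_k=\xi_f$ (a fast iteration). Otherwise set $\xi_k=\xi_s$ (a safe iteration). Put $Z^{k+1}=Z(\xi_k)$ and $\tau_{k+1}=\xi_k\tau_k$.*

There is no line search. Apart from the Newton system, the step requires a fixed number of products and spectral decompositions of $n\times n$ matrices. Two more quantities are used only in the analysis:

$$d_c=[X^cS^c-\tau I],\qquad\chi=[X^aS^c+X^cS^a-\tau I].$$

**LEMMA 3.2.** *Let $Z\in\mathcal N(\beta,\tau)$ and $d=d(Z,\tau)$. Then*

(a) $|Z^c-Z|\le1.5d$, $\ d_c\le3.25d^2$, *and* $Z^c\in\mathcal N(3.25d^2,\tau)$;

(b) $|Z(\xi_s)-Z|\le2.5\beta$ *and* $Z(\xi_s)\in\mathcal N(\alpha,\xi_s\tau)$.

*Proof.* Lemma 2.2 with $R=\tau I-XS$ gives $|Z^c-Z|\le1.5d$. Since $(1-\xi_s)|Z^a-Z|\le\beta$, we also get $|Z(\xi_s)-Z|\le2.5\beta$. Both steps $D$ have $|D|<1$, so the new primal matrix is positive definite. By Lemma 2.3 and (2.3),

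$$\xi\,d(Z(\xi),\xi\tau)\le[X(\xi)S(\xi)-\xi\tau I]\le\sqrt2\,d|D|+\tfrac12|D|^2 .$$

The right side is at most $3.25d^2$ for $\xi=1$. For $\xi=\xi_s\ge0.99$ it is at most $6.67\beta^2\le\alpha\xi_s$. A proximity below one forces the new dual matrix to be positive definite as well. □

The next lemma will be used to show that fast steps are accepted.

**LEMMA 3.3.** *Let $0<\xi\le1$ and $g(\xi)=(1-\xi)^2\delta/\xi+\max\{\chi,d_c\}$. If $g(\xi)<1$, then $Z(\xi)\in\mathcal N(g(\xi),\xi\tau)$.*

*Proof.* For $t\in[\xi,1]$,

$$X(t)S(t)-t\tau I=(1-t)^2X^aS^a+t(1-t)(X^aS^c+X^cS^a-\tau I)+t^2(X^cS^c-\tau I).$$

Hence $[X(t)S(t)-t\tau I]\le tg(t)\le tg(\xi)<t$, and $X(t)S(t)$ is nonsingular. Since $X(1),S(1)\succ0$, continuity gives $X(\xi),S(\xi)\succ0$. Now apply Lemma 2.3(b). □

By Lemma 3.2 and induction, the algorithm is well defined for every choice of scalings, and

$$Z^k\in\mathcal N(\beta,\tau_k),\qquad0<\xi_k\le\xi_s,\qquad(1-\beta)\tau_k\le\mu_k\le(1+\beta)\tau_k.\tag{3.3}$$

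## 4. Global convergence and iteration complexity

Let $Z^*=(X^*,S^*)$ be a solution, and choose $\varrho\ge1$ such that $X^*\preceq\varrho X^0$ and $S^*\preceq\varrho S^0$. Inequality (4.1) below is standard; compare [13].

**LEMMA 4.1.** *Let $Z\in\mathcal N(\beta,\tau)$ with $\tau\le\tau_0$. Then*

$$\psi(X\bullet S^0+X^0\bullet S)+(1-\psi)(X\bullet S^*+X^*\bullet S)\le4\varrho n\tau,\tag{4.1}$$

*and $|Z^a-Z|\le22\varrho^2n$. If the starting point is feasible, then $|Z^a-Z|\le2\sqrt n$.*

*Proof.* Put $Z^\psi=\psi Z^0+(1-\psi)Z^*$. Since $Z-Z^\psi\in\mathcal L$, the left side of (4.1) equals

$$X\bullet S+X^\psi\bullet S^\psi\le(1+\beta)n\tau+(\psi+2\varrho(1-\psi))n\tau\le4\varrho n\tau .$$

Next let $Y=(Y_x,Y_s)=\psi(Z^0-\hat Z)$, where $\hat Z\in\mathcal E(0)$. Then $Z^a-Z+Y$ belongs to $\mathcal L$ and satisfies the equation of Lemma 2.2 with $R=XY_s+Y_xS-XS$. By (2.3),

$$|Z^a-Z|\le|Y|+\tfrac32\big(\sqrt2(1+\beta)|Y|+\sqrt n+\beta\big)\le4|Y|+2\sqrt n .$$

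For a feasible start take $\hat Z=Z^0$, so that $Y=0$. In general take $\hat Z=Z^*$. Then $\pm Y_x\preceq\varrho\psi X^0$ and $\pm Y_s\preceq\varrho\psi S^0$. For symmetric matrices, $\pm G\preceq H$ implies $\|G\|_F\le\|H\|_F\le\operatorname{Tr}H$, because $(H-G)\bullet(H+G)\ge0$. Using (2.2) and (4.1), we obtain

$$|Y|\le\varrho\psi\,(X^0\bullet X^{-1}+X\bullet S^0/\tau)\le\frac{4\varrho^2n}{1-\beta}\le5\varrho^2n.\qquad\square$$

Let $\varepsilon_0$ be the largest of $X^0\bullet S^0$ and the norms of the initial residuals.

**THEOREM 4.2.** *For arbitrary invertible scalings, Algorithm 3.1 has the following properties.*

(i) *If $\varepsilon=0$, then $\tau_k\to0$ at least Q-linearly, the iterates are bounded, and each accumulation point is a solution.*

(ii) *If $0<\varepsilon\le\varepsilon_0/2$, it stops within $O(\varrho^2n\ln(\varepsilon_0/\varepsilon))$ iterations. This is $O(n\ln(\varepsilon_0/\varepsilon))$ when $X^0=S^0=\rho I$ and $\rho\ge\max\{\|X^*\|,\|S^*\|\}$.*

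(iii) *For a feasible start, the bound in (ii) can be replaced by $O(\sqrt n\ln(\varepsilon_0/\varepsilon))$.*

*The constants in (ii) and (iii) are absolute.*

*Proof.* By (3.3) and Lemma 4.1, $1-\xi_k\ge\beta/(1+22\varrho^2n)$. For a feasible start, $1-\xi_k\ge\beta/(1+2\sqrt n)$. The stopping test holds once $(1+\beta)\varepsilon_0\tau_k/\tau_0\le\varepsilon$, which gives the iteration bounds. Boundedness follows from (4.1). Accumulation points are solutions by (2.1) and (3.3). □

## 5. Local convergence

From now on $\varepsilon=0$ and $Z^*$ is strictly complementary. The algorithm is invariant under an orthogonal change of basis, so we may assume that

$$X^*=\operatorname{diag}(X^*_{11},0),\qquad S^*=\operatorname{diag}(0,S^*_{22}),\qquad X^*_{11},S^*_{22}\succ0 .$$

All matrices are partitioned accordingly, and terms involving an empty block are omitted. We consider only $\tau\le\min\{1,\tau_0/2\}$. Implied constants may depend on the problem, on the starting point and, from Lemma 5.5 on, on the generated sequence. They never depend on $k$.

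Let $\Delta=\operatorname{diag}(I,\sqrt\tau I)$. In parallel with the scaling of Section 2, put

$$\bar U=\Delta^{-1}U\Delta^{-1},\qquad\bar V=\Delta V\Delta/\tau,\qquad\bar R=\Delta^{-1}R\Delta/\tau,\qquad\Phi_\tau(U,V)=(\bar U,\bar V).\tag{5.1}$$

The map $\Phi_\tau$ leaves $U_{11}$ and $V_{22}$ unchanged, divides the off-diagonal blocks by $\sqrt\tau$, and divides $U_{22}$ and $V_{11}$ by $\tau$. Estimates like those in the next two lemmas go back to [8, 13].

**LEMMA 5.1.** *For $Z\in\mathcal N(\beta,\tau)$, the matrices $\bar X,\bar S$ and their inverses are $O(1)$. Moreover, $|D|\asymp\|\Phi_\tau D\|_F$ and $[R]\asymp\|\bar R\|_F$.*

*Proof.* By (4.1), $X,S=O(1)$ and $X_{22},S_{11}=O(\tau)$. So the positive definite matrices $\bar X$ and $\bar S$ have bounded traces. Their inverses are bounded by (2.2). The matrix $G=\Delta^{-1}X^{1/2}$ satisfies $GG^T=\bar X$, and

$$\tilde U=G^{-1}\bar UG^{-T},\qquad\tilde V=G^T\bar VG,\qquad\tilde R=G^{-1}\bar RG.\tag{5.2}$$

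This gives the norm equivalences. □

We measure pairs of off-diagonal blocks by

$$\|(F_1,F_2)\|_Z^2=\|X_{11}^{-1/2}F_1S_{22}^{1/2}\|_F^2+\|X_{11}^{1/2}F_2S_{22}^{-1/2}\|_F^2,$$

and we put $u=\|(X_{12},S_{12})\|_Z/\sqrt\tau$. By Lemma 5.1, the norms $\|\cdot\|_Z$ are uniformly equivalent to the Frobenius norm, and $u=O(1)$.

**LEMMA 5.2.** *Let $Z\in\mathcal N(\beta,\tau)$.*

(a) *If $Z^+\in\mathcal N(\beta,t)$ and $t\le\tau$, then*

$$\|(X^+_{12},S^+_{12})\|_Z=\|X_{11}^{-1/2}(X_{11}S^+_{12}+X^+_{12}S_{22})S_{22}^{-1/2}\|_F+O(t).$$

(b) *There is $Z'\in\mathcal E(0)$ with $X'=\operatorname{diag}(X'_{11},0)$ and $S'=\operatorname{diag}(0,S'_{22})$ such that $X_{11}-X'_{11}$ and $S_{22}-S'_{22}$ are $O(\sqrt\tau u+\tau)$.*

*Proof.* If $\mathcal K$ is a fixed linear space of pairs containing $Z^*$, then

$$\operatorname{dist}(Y,\mathcal E(0)\cap\mathcal K)=O\big(\operatorname{dist}(Y,\mathcal E(0))+\operatorname{dist}(Y,\mathcal K)\big).$$

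Indeed, the left side and the sum on the right are seminorms of $Y-Z^*$ with the same null space. Also $\operatorname{dist}(Y,\mathcal E(0))=O(t)$ for $Y\in\mathcal E(t)$. Part (b) follows by letting $\mathcal K$ consist of the pairs of the stated block form.

For (a), let $\mathcal K$ be defined by $X_{22}=0$ and $S_{11}=0$. By Lemma 5.1, there is $Z''\in\mathcal E(0)\cap\mathcal K$ with $Z''-Z^+=O(t)$. We have

$$0=(X''-X^*)\bullet(S''-S^*)=2X''_{12}\bullet S''_{12}.$$

Hence $X_{11}^{-1/2}X''_{12}S_{22}^{1/2}$ and $X_{11}^{1/2}S''_{12}S_{22}^{-1/2}$ are orthogonal. So the formula in (a) holds without an error term for $Z''$. Replacing $Z''$ by $Z^+$ changes both sides by $O(t)$. □

Since $X'S'=0$, the pair $Z^a-Z'\in\mathcal L$ satisfies

$$X(S^a-S')+(X^a-X')S=M(0)+(X-X')(S-S').\tag{5.3}$$

The next lemma contains all that we use about the scaling. In it and in Lemma 5.4 we consider an iteration of Algorithm 3.1 with $\eta\le1$.

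**LEMMA 5.3.** (a) *If $H_P(M)=0$, then*

$$\|\bar M_{12}\|=O\big(\eta\|\bar M_{11}\|+\eta\|\bar M_{22}\|+\eta^2\|\bar M_{21}\|\big).$$

(b) *For each $R$ there is $R'$ with $H_P(R')=H_P(R)$ and*

$$[R']=O\big(\|\bar R_{11}\|+\|\bar R_{12}\|+\|\bar R_{22}\|+\eta\|\bar R_{21}\|\big).$$

*Proof.* Let $W=P^TP$. The equation $H_P(M)=0$ is equivalent to $\operatorname{sym}(\Delta W\Delta\bar M)=0$. Write

$$\Delta W\Delta=T^T\Lambda T,\qquad T=\begin{pmatrix}I&F\\0&I\end{pmatrix},\qquad\Lambda=\operatorname{diag}(W_{11},\tau\hat W),$$

where $F=\sqrt\tau W_{11}^{-1}W_{12}$ and $\hat W=W_{22}-W_{12}^TW_{11}^{-1}W_{12}$. From $F^TW_{11}F\preceq\tau W_{22}$ and $0\prec\hat W\preceq W_{22}$, both $\|F\|^2$ and $\tau\|W_{11}^{-1}\|\|\hat W\|$ are at most $K_k\tau=\tau_0\eta^2$.

With $N=T\bar MT^{-1}$, the equation becomes $\operatorname{sym}(\Lambda N)=0$. Its off-diagonal block reads

$$N_{12}=-\tau W_{11}^{-1}N_{21}^T\hat W.\tag{5.4}$$

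Part (a) follows because $N_{21}=\bar M_{21}$ and $N_{12}=\bar M_{12}+F\bar M_{22}-\bar M_{11}F-F\bar M_{21}F$.

For (b), define $N$ by $N_{11}=0$, $N_{22}=0$, $N_{21}=\bar R_{21}$ and (5.4). Define $M$ by $\bar M=T^{-1}NT$. Then $H_P(M)=0$ and $\bar M_{21}=\bar R_{21}$, and the other blocks of $\bar M$ are $O(\eta\|\bar R_{21}\|)$. Take $R'=R-M$. □

Put $v=u+\eta$. Then $v=O(1)$, and $\sqrt\tau=O(\eta)$ because $K_k\ge1$.

**LEMMA 5.4.** *The following estimates hold.*

(a) $\eta+\sigma\asymp v$.

(b) $|Z^a-Z'|$, $\ \|Z^a-Z\|_F$ *and* $\delta$ *are* $O(v^2)$.

(c) $\|M(\xi)_{12}\|=O(\sqrt\tau\,\eta\,(v^2+\xi))$ *for* $0\le\xi\le1$.

*Proof.* By Lemma 5.1, all blocks of $XS-\tau I$ are $O(\tau)$, except possibly the $(1,2)$ block $X_{11}S_{12}+X_{12}S_{22}$. So (a) follows from Lemma 5.2(a) with $Z^+=Z$.

Let $R=(X-X')(S-S')$. By Lemma 5.2(b),

$$\bar R=\begin{pmatrix}O(v^2)&O(v)\\O(v)&O(1)\end{pmatrix}\begin{pmatrix}O(1)&O(v)\\O(v)&O(v^2)\end{pmatrix}=\begin{pmatrix}O(v^2)&O(v^3)\\O(v)&O(v^2)\end{pmatrix}.$$

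Lemma 5.3(b) provides $R'$ with $H_P(R')=H_P(R)$ and $[R']=O(v^2)$. By (5.3) and Lemma 2.2, $|Z^a-Z'|=O(v^2)$. Since $\|Z-Z'\|_F=O(\sqrt\tau u+\tau)$ and $\|D\|_F\le\|\Phi_\tau D\|_F$, we get $\|Z^a-Z\|_F=O(v^2)$. Moreover $|Z'|$ and $|Z^a|$ are $O(1)$, and

$$X^aS^a=X^a(S^a-S')+(X^a-X')S'.\tag{5.5}$$

Hence $\delta=O(v^2)$, which proves (b).

By (5.3), the diagonal blocks of $\bar M(0)$ are $O(v^2)$ and its $(2,1)$ block is $O(v)$. Lemma 5.3(a) gives $\bar M(0)_{12}=O(\eta v^2)$. Lemmas 2.3 and 3.2 give $\bar M(1)=O(1)$, and so $\bar M(1)_{12}=O(\eta)$. Part (c) follows because $M(\xi)$ is affine in $\xi$ and $M_{12}=\sqrt\tau\bar M_{12}$. □

We now come to the central estimate. It explains the second term in the definition of $\xi_f$.

**LEMMA 5.5.** *If $\eta_k\to0$, then $u_k=O(\eta_k)$.*

*Proof.* Take $k$ large and omit it. Mark the quantities of the next iteration by $+$. Put $\omega=v/\eta\ge1$.

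In a fast iteration, (3.2) and Lemma 5.4(a) give $v^2=O(\xi/\omega)$. In a safe iteration, $\xi\ge0.99$. So $v^2=O(\xi)$ in both cases, and Lemma 5.4(c) yields

$$M(\xi)_{12}=O(\xi\sqrt\tau\,\eta).\tag{5.6}$$

For a pair $D=(U,V)$ consider the seminorm

$$\lambda(D)=\max\big\{\|X_{11}^{-1/2}U_{11}X_{11}^{-1/2}\|,\ \|S_{22}^{-1/2}V_{22}S_{22}^{-1/2}\|\big\}.$$

We have $\pm U\preceq|D|X$ and, by (2.2), $\pm V\preceq|D|S/(1-\beta)$. Passing to diagonal blocks gives $\lambda(D)\le|D|/(1-\beta)$.

Now let $D=Z^+-Z$ and $\lambda=\lambda(D)$. In a safe iteration, Lemma 3.2(b) gives $\lambda\le3\beta\xi$. In a fast iteration, Lemmas 5.4(b) and 3.2(a) give

$$\lambda\le\lambda(Z^a-Z)+\xi\lambda(Z^c-Z)\le O(v^2)+3\beta\xi .$$

Thus there is a constant $c_1$ such that, in either case,

$$\lambda\le\xi\,(3\beta+c_1/\omega).\tag{5.7}$$

The $(1,2)$ block of the definition of $M(\xi)$ can be written as

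$$X_{11}S^+_{12}+X^+_{12}S_{22}=M(\xi)_{12}-U_{11}S_{12}-X_{12}V_{22}.$$

Multiply on the left by $X_{11}^{-1/2}$ and on the right by $S_{22}^{-1/2}$. The last two terms then contribute at most $\sqrt2\lambda\|(X_{12},S_{12})\|_Z$ to the Frobenius norm. By (5.6) and Lemma 5.2(a) with $t=\xi\tau$,

$$\|(X^+_{12},S^+_{12})\|_Z\le\sqrt\tau\,\big(\sqrt2\,\lambda u+O(\xi\eta)\big).$$

Let $\Gamma$ be the least number with $\|\cdot\|_{Z^+}\le\Gamma\|\cdot\|_Z$. Since $K_k$ is nondecreasing, $\sqrt{\tau^+}\eta^+\ge\xi\sqrt\tau\eta$. Using (5.7) and $u/\eta\le\omega$, we obtain, for a constant $c_2$,

$$\frac{u^+}{\eta^+}\le\Gamma\Big(3\sqrt2\,\beta\,\frac u\eta+c_2\Big).$$

If $\omega\ge c_1/\beta$, then $\lambda\le4\beta$. The blocks $X^+_{11}$ and $S^+_{22}$ lie between $1-\lambda$ and $1+\lambda$ times $X_{11}$ and $S_{22}$, respectively, so $\Gamma\le\sqrt{(1+\lambda)/(1-\lambda)}\le2$. If $\omega<c_1/\beta$, the right side is $O(1)$, because $\Gamma=O(1)$ by Lemma 5.1. In both cases

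$$\frac{u^+}{\eta^+}\le\frac1{10}\,\frac u\eta+O(1),$$

and the sequence $u_k/\eta_k$ is bounded. □

Under the hypothesis of Lemma 5.5 we have $v\asymp\eta$. Then Lemma 5.4, (3.1) and (3.2) give

$$\xi_f\asymp\eta_k^2,\qquad\text{and}\qquad\|Z^{k+1}-Z^k\|_F=O(\eta_k^2)\ \text{ in fast iterations}.\tag{5.8}$$

It remains to show that fast steps do not accumulate enough loss of centrality to force further safe steps.

**LEMMA 5.6.** *If $\sum_k\eta_k^2<\infty$, then only finitely many iterations are safe.*

*Proof.* Suppose otherwise. Let $k\to\infty$ through the safe iterations, and let $l-1$ be the last safe iteration before $k$. Then $l\le k$, $l\to\infty$ and $Z^l\in\mathcal N(\alpha,\tau_l)$. Iterations $l,\dots,k-1$ are fast, so $Z^k-Z^l=o(1)$ by (5.8).

Omit the index $k$, take $Z'$ from Lemma 5.2(b), and define

$$Z^\circ=Z'+(\tau/\tau_l)(Z^l-Z')\in\mathcal E(\tau).$$

Since $u_k$ and $u_l$ tend to zero,

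$$\begin{aligned}
\Phi_\tau Z&=\big(\operatorname{diag}(X_{11},X_{22}/\tau),\ \operatorname{diag}(S_{11}/\tau,S_{22})\big)+o(1),\\
\Phi_\tau Z'&=\big(\operatorname{diag}(X_{11},0),\ \operatorname{diag}(0,S_{22})\big)+o(1),\\
\Phi_\tau Z^\circ&=\big(\operatorname{diag}(X_{11},X^l_{22}/\tau_l),\ \operatorname{diag}(S^l_{11}/\tau_l,S_{22})\big)+o(1)=\Phi_{\tau_l}Z^l+o(1).
\end{aligned}$$

With Lemma 5.1, these formulas have three consequences for large $k$.

First, block multiplication gives

$$[(X-X^\circ)(S-S^\circ)]=o(1),\qquad[(X^\circ-X')(S^\circ-S')]=o(1).\tag{5.9}$$

Second, $X^\circ,S^\circ\succ0$ and $d(Z^\circ,\tau)\le\alpha+o(1)$, because $d(Y,t)=d(\Phi_tY,1)$. By (2.2), both $X_{22}/\tau$ and $X^l_{22}/\tau_l$ lie between $(1-\beta-o(1))S_{22}^{-1}$ and $(1+\beta+o(1))S_{22}^{-1}$. So the eigenvalues of $X^{-1}X^\circ$ lie in $[0.97,1.03]$, and

$$[X^\circ S^\circ-\tau I]\le\operatorname{cond}\big(X^{-1/2}(X^\circ)^{1/2}\big)\,d(Z^\circ,\tau)\le1.1\alpha.\tag{5.10}$$

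Third, $\|\tilde X'\|,\|\tilde S'\|\le1.1$. Indeed, these symmetric matrices are similar to $\bar X^{-1}\bar X'=\operatorname{diag}(I,0)+o(1)$ and $\bar X\bar S'=\operatorname{diag}(0,X_{22}S_{22}/\tau)+o(1)$, respectively.

The pair $Z^c-Z^\circ$ belongs to $\mathcal L$ and satisfies the equation of Lemma 2.2 with

$$R=\tau I-X^\circ S^\circ+(X-X^\circ)(S-S^\circ).$$

By (5.9) and (5.10), $|Z^c-Z^\circ|\le1.65\alpha+o(1)$. Since $X'S'=0$,

$$X'S^c+X^cS'-\tau I=(X^\circ S^\circ-\tau I)-(X^\circ-X')(S^\circ-S')+X'(S^c-S^\circ)+(X^c-X^\circ)S'.$$

Also $|Z^a-Z'|=o(1)$ and $|Z^c|=O(1)$. Hence, by (2.3),

$$\chi\le1.1\alpha+1.1\sqrt2\cdot1.65\alpha+o(1)\le4\alpha<\beta/2 .$$

We have $d_c<\beta/2$ by Lemma 3.2, and $\xi_f<\xi_s$ by (5.8). Now (3.1) and Lemma 3.3 give $Z(\xi_f)\in\mathcal N(\beta,\xi_f\tau)$. So iteration $k$ is fast, a contradiction. □

We can now state the main result.

**THEOREM 5.7.** *Assume A1, and let Algorithm 3.1 be run with $\varepsilon=0$.*

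(i) *If $\sum_kK_k\mu_k<\infty$, then*

$$\mu_{k+1}=\Theta(K_k\mu_k^2),\qquad X^kS^k=O(\sqrt{K_k}\,\mu_k),$$

*and $z^k=(X^k,y^k,S^k)$ converges to a strictly complementary solution $z^\infty$. In particular, the gap converges Q-superlinearly and A4 holds.*

(ii) *If $\operatorname{cond}(P_k^TP_k)=O(\mu_k^{-\nu})$ for some $\nu\in[0,1)$, then (i) applies and $\mu_{k+1}=O(\mu_k^{2-\nu})$.*

(iii) *If the $P_k$ have bounded condition numbers, as for the AHO direction, then $\|z^k-z^\infty\|\asymp\mu_k$, and*

$$\mu_{k+1}=O(\mu_k^2),\qquad\|z^{k+1}-z^\infty\|=O(\|z^k-z^\infty\|^2).$$

*Proof.* (i) By (3.3), $\eta_k^2\asymp K_k\mu_k$. Lemma 5.6 and (5.8) give $\xi_k\asymp K_k\mu_k$, which is the first estimate. The second follows from $\sigma_k=O(\eta_k)$, which holds by Lemmas 5.4(a) and 5.5. By (5.8) the steps are summable, so $Z^k$ converges. Then $y^k$ converges by (2.1), and the limit is a solution by Theorem 4.2. By Lemma 5.1, $X^\infty=\operatorname{diag}(X_{11}^\infty,0)$ and $S^\infty=\operatorname{diag}(0,S_{22}^\infty)$ with $X^\infty_{11},S^\infty_{22}\succ0$.

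(ii) Since $\tau_k$ decreases, $K_k=O(\tau_k^{-\nu})$. The series $\sum_k\tau_k^{1-\nu}$ converges by Theorem 4.2(i).

(iii) By (5.8) and Lemma 5.6, $\|Z^k-Z^\infty\|_F=O(\sum_{i\ge k}\tau_i)=O(\tau_k)$. The same bound holds for $y^k-y^\infty$ by (2.1). Conversely, Lemma 5.1 gives $\|Z^k-Z^\infty\|_F\ge\|(X^k_{22},S^k_{11})\|_F\asymp\tau_k$. The rest follows from (ii) with $\nu=0$. □

The iterates are bounded, so (2.2) shows that $X^k$ and $S^k$ have condition numbers $O(1/\mu_k)$. Part (ii) therefore applies to $P=S^{\nu/2}$ and to $P=X^{-\nu/2}$ for every $\nu\in[0,1)$. At $\nu=1$ these become two standard members of the class in [3]. The following example, in the spirit of the one in [5], shows that this endpoint must be excluded, however the parameters $\xi_k\in(0,1)$ are chosen.

**EXAMPLE 5.8.** Let $n=2$, and minimize $X_{22}$ subject to $X_{11}=1$ and $X\succeq0$. The solution $X^*=\operatorname{diag}(1,0)$, $S^*=\operatorname{diag}(0,1)$ is strictly complementary. Consider the feasible pairs

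$$X=\begin{pmatrix}1&x\\x&\tau\end{pmatrix},\qquad S=\begin{pmatrix}\tau&0\\0&1\end{pmatrix},$$

starting from $\tau_0=1$ and $0<x_0\le\beta/\sqrt2$, and take $P=S^{1/2}$. For a Newton point $Z^+=Z(\xi)$ with $x^+=X^+_{12}$,

$$M(\xi)=\begin{pmatrix}S^+_{11}-\xi\tau&x^+\\xS_{11}^++\tau x^+-\tau x&X^+_{22}-\xi\tau\end{pmatrix}.$$

Equation (2.4) says that $M_{11}=M_{22}=\tau M_{12}+M_{21}=0$. So $Z^+$ has the same form, with $\tau^+=\xi\tau$ and $x^+=(1-\xi)x/2$. For any sequence $\xi_k\in(0,1)$ we thus have $\mu_k=\tau_k$, $K_k=1/\mu_k$, $x_k>0$, and

$$\frac{x_{k+1}^2}{\tau_{k+1}}=\frac{(1-\xi_k)^2}{4\xi_k}\cdot\frac{x_k^2}{\tau_k}.$$

Positive definiteness requires $x_k^2/\tau_k<1$. Hence every such sequence of interior iterates has $\limsup_k\mu_{k+1}/\mu_k\ge3-2\sqrt2$.

## 6. Local convergence for arbitrary scalings

The condition on the scalings can be dropped at the price of a second Newton system and a lower order.

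**ALGORITHM 6.1.** *Run Algorithm 3.1 with two changes. In S3 use*

$$\xi_f=\max\{2\delta/\beta,\ d(Z,\tau)+\psi\}^{1/3}.$$

*After S4, replace $Z^{k+1}$ by its own corrector point, computed with the parameter $\tau_{k+1}$ and any invertible scaling.*

By Lemma 3.2, relations (3.3) and Theorem 4.2 remain valid for this algorithm.

**LEMMA 6.2.** *Assume A1. For all sufficiently small $\tau$, every $Z\in\mathcal N(\beta,\tau)$ and every invertible $P$ satisfy*

$$\delta\le3d+O(\tau),\qquad\chi\le7d,$$

*where $d=d(Z,\tau)$ and the implied constant does not depend on $P$.*

*Proof.* Define $\check U,\check V,\check R$ as in (5.1), but with $\Delta$ replaced by $\Delta_0=\operatorname{diag}(X_{11}^{1/2},\sqrt\tau S_{22}^{-1/2})$. Formulas (5.2) hold for this scaling with $G=\Delta_0^{-1}X^{1/2}$. We have

$$\check X_{11}=I,\quad\check S_{22}=I,\quad u^2=\|\check X_{12}\|_F^2+\|\check S_{12}\|_F^2,\quad GG^T=\check X,\quad\check X\check S-I=GEG^{-1}.$$

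The first block row of $G$ has norm one. The last block column of $G^{-1}$ has squared norm $\|(\check X^{-1})_{22}\|\le1/(1-\beta)$, by (2.2). The $(1,2)$ block of the last identity therefore gives $\|\check X_{12}+\check S_{12}\|_F\le1.01d$. By Lemma 5.2(a),

$$u\le1.01d+O(\sqrt\tau)\le0.011 .$$

By (2.2), $\check X_{22}\succeq0.99I$ and $\check S_{11}\succeq0.99I$. Also

$$\check X_{22}\preceq1.01\,(I-\check S_{12}^T\check S_{11}^{-1}\check S_{12})^{-1}\preceq1.011I.$$

So the eigenvalues of $\check X$ lie in $[0.97,1.03]$. For small $\tau$, and with $Z'$ as in Lemma 5.2(b), it follows that $\operatorname{cond}(G)$, $\|\tilde X'\|$ and $\|\tilde S'\|$ are at most $1.04$.

For $R=(X-X')(S-S')$, Lemma 5.2(b) gives

$$\check R=\begin{pmatrix}\check X_{12}\check S_{12}^T&0\\(\check X\check S-I)_{21}&\check X_{12}^T\check S_{12}\end{pmatrix}+O(\sqrt\tau u+\tau).$$

Thus, for small $\tau$,

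$$[R]\le1.04\,(1.04d+u^2)+O(\sqrt\tau u+\tau)\le1.2d+O(\tau).$$

By (5.3) and Lemma 2.2, $|Z^a-Z'|\le1.8d+O(\tau)\le0.02$. In particular, $\|\tilde X^a\|,\|\tilde S^a\|\le1.06$. The bound on $\delta$ now follows from (5.5) and (2.3). Finally,

$$X^aS^c+X^cS^a-\tau I=M(0)+(XS-\tau I)+X^a(S^c-S)+(X^c-X)S^a .$$

By Lemmas 2.3(a) and 3.2(a), $\chi\le(2.06\sqrt2+1+1.06\sqrt2\cdot1.5)\,d\le7d$. □

**THEOREM 6.3.** *Assume A1. For arbitrary invertible scalings, Algorithm 6.1 with $\varepsilon=0$ satisfies $\mu_{k+1}=O(\mu_k^q)$ for every $q<4/3$.*

*Proof.* Write $d_k=d(Z^k,\tau_k)$. Lemma 3.2(a) gives $d_k\le3.25\beta^2$ for $k\ge1$. For large $k$, Lemma 6.2 then gives $\delta_k\le10^{-3}$, so $\xi_f\le0.6<\xi_s$. It also gives

$$g(\xi_f)\le(\beta/2)^{1/3}\delta_k^{2/3}+7d_k\le\beta .$$

By Lemma 3.3 the iteration is fast. After the corrector,

$$d_{k+1}\le3.25\,g(\xi_f)^2\le6.5\big((\beta/2)^{2/3}\delta_k^{4/3}+49d_k^2\big).\tag{6.1}$$

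The right side is at most $0.02\delta_k+0.11d_k\le d_k/5+O(\tau_k)$. Hence $e_k=d_k+\tau_k$ tends to zero.

Lemma 6.2 gives $\xi_k\asymp e_k^{1/3}\to0$, and with (6.1) it gives $e_{k+1}=O(e_k^{4/3})$. Consequently $e_{k+1}/\tau_{k+1}\le c\,e_k/\tau_k$ for some constant $c$, and so $e_k=O(c^k\tau_k)$. Since $\xi_k\to0$, we have $c^k=O(\tau_k^{-s})$ for every $s>0$. Therefore $\xi_k=O(\tau_k^{(1-s)/3})$ for every $s>0$, and (3.3) completes the proof. □

## 7. Further remarks

Under A1, Algorithm 3.1 with the AHO direction reaches accuracy $\varepsilon$ after $\log_2\ln(1/\varepsilon)+O(1)$ Newton systems as $\varepsilon\to0$, and it always obeys the bounds of Theorem 4.2. The additive constant depends on the problem and the starting point, and we have not estimated it. All results refer to exact arithmetic, and the value of $\beta$ was chosen only to keep the estimates short.

Assumption A1 cannot be removed from Theorem 5.7(iii). Suppose that $Z^k-Z^\infty=O(\mu_k)$ and that a unit vector $q$ is annihilated by both $X^\infty$ and $S^\infty$. Then $(q^TX^kq)(q^TS^kq)=O(\mu_k^2)$, whereas (2.2) bounds this product from below by $(1-\beta)\tau_k$. So the conclusion of that part forces the limit to be strictly complementary.

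When $K_k\asymp\mu_k^{-\nu}$ with $0<\nu<1$, Theorem 5.7 shows that the order of Algorithm 3.1 under A1 is exactly $2-\nu$. We do not know whether another rule for choosing $\xi_k$ can guarantee a higher order in this range.

## REFERENCES

[1] F. ALIZADEH, J.-P. A. HAEBERLY, AND M. L. OVERTON, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM J. Optim., 8 (1998), pp. 746–768.

[2] C. C. GONZAGA, *The largest step path following algorithm for monotone linear complementarity problems*, Math. Programming, 76 (1997), pp. 309–332.

[3] J. JI, F. A. POTRA, AND R. SHENG, *On a general class of interior-point algorithms for semidefinite programming with polynomial complexity and superlinear convergence*, Methods Appl. Anal., 6 (1999), pp. 549–570.

[4] J. JI, F. A. POTRA, AND R. SHENG, *On the local convergence of a predictor-corrector method for semidefinite programming*, SIAM J. Optim., 10 (1999), pp. 195–210.

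[5] M. KOJIMA, M. SHIDA, AND S. SHINDOH, *Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs*, Math. Programming, 80 (1998), pp. 129–160.

[6] M. KOJIMA, M. SHIDA, AND S. SHINDOH, *A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh–Haeberly–Overton search direction*, SIAM J. Optim., 9 (1999), pp. 444–465.

[7] Z. LU AND R. D. C. MONTEIRO, *A note on the local convergence of a predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem based on the Alizadeh–Haeberly–Overton search direction*, SIAM J. Optim., 15 (2005), pp. 1147–1154.

[8] Z.-Q. LUO, J. F. STURM, AND S. ZHANG, *Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 59–81.

[9] S. MIZUNO, M. J. TODD, AND Y. YE, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964–981.

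[10] A. MOHAMMAD-NEZHAD, P. SAMPOURMAHANI, AND T. TERLAKY, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[11] R. D. C. MONTEIRO, *Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions*, SIAM J. Optim., 8 (1998), pp. 797–812.

[12] R. D. C. MONTEIRO AND Y. ZHANG, *A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming*, Math. Programming, 81 (1998), pp. 281–299.

[13] F. A. POTRA AND R. SHENG, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 1007–1028.

[14] F. A. POTRA AND R. SHENG, *Superlinear convergence of interior-point algorithms for semidefinite programming*, J. Optim. Theory Appl., 99 (1998), pp. 103–119.

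[15] C.-K. SIM, *Superlinear convergence of an interior point algorithm on linear semi-definite feasibility problems*, arXiv:2211.08215, revised 2024.

[16] S. J. WRIGHT, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[17] Y. YE, O. GÜLER, R. A. TAPIA, AND Y. ZHANG, *A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming*, Math. Programming, 59 (1993), pp. 151–162.

[18] Y. ZHANG, *On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 365–386.
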